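\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}

\title{Rank-maximal and generous stable matchings\\ in almost-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider profile-based optimality in the Stable Marriage problem with Incomplete lists ({\sc smi}), with strict preferences. A stable matching is \emph{rank-maximal} if it gives first choices to as many agents as possible, then second choices to as many as possible, and so on. It is \emph{generous} if it minimises these counts in turn, starting from the worst rank. For $n$ agents on each side and $m$ acceptable pairs, Cooper and Manlove find a rank-maximal stable matching in $O(nm^2\log n)$ time without exponential weights. Feder's bound is $O(n^{0.5}m^{1.5})$, and running a current maximum flow algorithm once per rank takes roughly $nm$ time. We give a deterministic algorithm that finds a rank-maximal or a generous stable matching in $m^{1+o(1)}$ time, using numbers with polylogarithmically many bits. For complete lists this lowers the exponent of $n$ from $3$ to $2$, which is best possible. The algorithm also handles any lexicographic sequence of polynomially-bounded integer costs on pairs, in time almost linear in $m$ plus the total size of their sparse descriptions. If a bound on this total is known in advance, each cost function may be chosen after the preceding optimum has been reported.
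\end{abstract}

\section{Introduction}

\subsection{Background}
An instance of the Stable Marriage problem with Incomplete lists ({\sc smi}) consists of men and women, each of whom strictly ranks some members of the other side. We write $n$ for the size of the larger side, $m$ for the number of acceptable pairs and $L$ for the length of a longest list. Gale and Shapley \cite{GS} showed that a stable matching always exists. Their algorithm takes $O(m)$ time, but its output is the best stable matching for one side and the worst for the other.

The \emph{profile} of a matching counts the agents who receive their first choice, their second choice, and so on, and it treats the two sides alike. A \emph{rank-maximal} stable matching has a lexicographically maximum profile, and a \emph{generous} stable matching has a lexicographically minimum reversed profile.

Irving, Leather and Gusfield \cite{ILG} reduced the rank-maximal problem to a minimum cut problem with exponentially large capacities. Feder \cite{Fed92,Fed94} later obtained an $O(n^{0.5}m^{1.5})$ bound. Cooper and Manlove \cite{CM} replaced the large capacities by vectors of small integers. They find a rank-maximal stable matching in $O(nm^2\log n)$ time and a generous one in $O(\min\{m,nd\}^2d\log n)$ time, where $d$ is the worst rank used by a minimum regret stable matching.

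Large numbers can also be avoided by solving one flow problem per rank. Fleiner, Frank and Kir\'aly \cite{FFK} describe this method for an arbitrary sequence of cost functions. It takes $Lm^{1+o(1)}$ time with the deterministic flow algorithm of van den Brand et al.\ \cite{Det}, and $Lm\log^{O(1)}m$ expected time with the recent algorithm of Wice \cite{Wice}. In the generous case $L$ may be replaced by $d$. These are the best earlier bounds of which we are aware. For complete lists they are about $n^3$ in the worst case.

\subsection{Motivation}
Each of these methods pays for the number of ranks, either through arithmetic on long numbers or vectors, or through repeated flow computations on a network of size $\Theta(m)$. A faster flow subroutine does not remove this factor. Yet an acceptable pair contributes to at most two entries of the profile, so the entire objective has only $O(m)$ non-zero coefficients. Cooper and Manlove use the sparsity of their vectors to save space, and they ask whether Feder's running time can be reached in the vector-based setting. We show that sparsity can also be used to save time.

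\subsection{Contribution}
We prove that a rank-maximal stable matching and a generous stable matching can each be found deterministically in $m^{1+o(1)}$ time (Theorems \ref{thm:rm} and \ref{thm:gen}). The bound holds on a random access machine with $O(\log m)$-bit words, and every number has polylogarithmically many bits. For complete lists, finding any stable matching takes $\Omega(n^2)$ time \cite{NH}, so the exponent cannot be improved.

Both results follow from an algorithm for lexicographic optimisation over closed sets (Theorem \ref{thm:core}), which does not need to know its objectives in advance. Suppose that polynomially-bounded integer costs on pairs arrive one function at a time, and that $N$ is a known bound on the total input size. In $N^{1+o(1)}$ time overall we report each successive optimum, and after each one we can say whether a given pair lies in some, or in all, of the surviving stable matchings (Theorem \ref{thm:online}).

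\subsection{Structure of the paper}
Section \ref{sec:prelim} contains definitions and the results that we quote. Section \ref{sec:old} recalls the method that uses one flow per rank. Section \ref{sec:new} presents the new algorithm and applies it to rank-maximal stable matchings. Sections \ref{sec:gen} and \ref{sec:online} treat generous stable matchings and criteria chosen online, and Section \ref{sec:end} lists open problems.

\subsection{Related work}
The reduction from closed sets to minimum cuts is due to Picard \cite{Pic}, and the description of all minimum cuts is due to Picard and Queyranne \cite{PQ}. Dadush et al.\ \cite{DOSV} give strongly polynomial algorithms for closed sets with arbitrary weights. Their bounds are superlinear in general and count arithmetic operations, which here would be performed on exponential weights.

We use the $\ell_1$ interior point approach of Chen et al.\ \cite{CKL22}, including its lazy updating of lengths through dynamic trees. Van den Brand, Liu and Sidford \cite{BLS} extended that approach to graphs that gain arcs. The closest earlier algorithm is the one for incremental strongly connected components by Chen, Kyng, Liu, Meierhans and Probst Gutenberg \cite{CKL24}. From it we take the idea of keeping one flow throughout and contracting an arc once its flow is large. We also use their data structures, which build on \cite{KMP}; see \cite{KMPS} for a later simplification. Compressing trees onto a set of terminals (see \cite[Section 1.3]{KMP}) and rebuilding in layers of geometrically decreasing size are standard devices.

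What we add is a way to impose a whole cost function on the flow, at a price that depends only on its support and on the decrease of a potential shared by all the cost functions. This is the content of Lemmas \ref{lem:plan}, \ref{lem:gap} and \ref{lem:round}.

\section{Preliminary definitions and results}\label{sec:prelim}

\subsection{Formal definition of SMI}
A man $u$ and a woman $w$ form an \emph{acceptable pair} if each appears on the other's list. We assume that acceptability is mutual and that no list is empty. The position of $w$ on $u$'s list is $\rank(u,w)$, and $\rank(w,u)$ is defined likewise. A \emph{matching} is a set of disjoint acceptable pairs. It is \emph{stable} if there is no acceptable pair in which each member is unassigned or prefers the other member to their partner.

\subsection{Optimality in SMI}
A \emph{criterion} is an integer-valued function $\omega$ on the acceptable pairs, given as a list of its non-zero values. We write $\omega(M)=\sum_{\pi\in M}\omega(\pi)$. Let $\cM_0$ be the set of all stable matchings. Given criteria $\omega_1,\omega_2,\dots$, let $\cM_k$ consist of the members of $\cM_{k-1}$ that minimise $\omega_k$.

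For $1\le k\le L$, let $p_k(u,w)\in\{0,1,2\}$ count how many of $\rank(u,w)$ and $\rank(w,u)$ are equal to $k$. The \emph{profile} of $M$ is $\langle p_1(M),\dots,p_L(M)\rangle$. The \emph{rank-maximal} stable matchings are the members of $\cM_L$ for the criteria $-p_1,\dots,-p_L$. The \emph{generous} stable matchings are the members of $\cM_L$ for the criteria $p_L,\dots,p_1$. Note that
\begin{equation}\label{eq:sparse}
L\le m\qquad\text{and}\qquad \sum_{k=1}^L|\supp p_k|\le 2m.
\end{equation}

\subsection{Graphical structures}
A \emph{rotation} is a cyclic exchange of partners that leads from a stable matching to an adjacent one in the lattice of stable matchings. We need the following standard facts \cite{GI,ILG}. In $O(m)$ time one can find all rotations, together with an acyclic \emph{rotation digraph} on them that has $O(m)$ vertices and arcs. The stable matchings correspond bijectively to the sets of rotations that are closed under taking predecessors. The matching for such a set is obtained in $O(m)$ time by eliminating its rotations from the man-optimal matching. Each pair is created by at most one rotation and removed by at most one rotation. If both exist, the first precedes the second.

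It is convenient to work with a slightly more general structure.

\begin{definition}
A \emph{network} is a digraph $G=(V,E)$ with distinct vertices $s,t$ and a \emph{return arc} $e_0=(t,s)$. Every other arc is either \emph{open} or \emph{tied}. Every vertex must lie on a walk from $s$ to $t$ that uses open arcs forwards and tied arcs in either direction. A \emph{cut} is a set $S\subseteq V$ with $s\in S$ and $t\notin S$, such that no open arc enters $S$ and no tied arc has exactly one end in $S$. We require that a cut exists.
\end{definition}

The \emph{rotation network} is obtained from the rotation digraph by adding $s$, $t$, the return arc, the arc $(s,t)$, and arcs $(s,\rho)$ and $(\rho,t)$ for every rotation $\rho$. None of its arcs is tied. Its cuts $S$ correspond to the stable matchings $M_S$. A \emph{cost vector} is a vector $c\in\mathbb Z^V$ whose entries sum to zero, and we write $c(S)=\sum_{v\in S}c_v$.

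\begin{prop}\label{prop:reduce}
After $O(m)$ preprocessing, any criterion $\omega$ can be converted in $O((1+|\supp\omega|)\log m)$ time into a cost vector $c$ on the rotation network such that $c(S)=\omega(M_S)$ for every cut $S$. Moreover $|\supp c|\le2|\supp\omega|$ and $\|c\|_1\le2\|\omega\|_1$.
\end{prop}
\begin{proof}
A pair lies in some stable matching exactly when it is in the man-optimal matching or is created by a rotation. Ignore all other pairs. For a remaining pair $\pi$, let $a(\pi)$ be the rotation that creates it, or $s$ if there is none. Let $b(\pi)$ be the rotation that removes it, or $t$ if there is none. Then $\pi\in M_S$ if and only if $a(\pi)\in S$ and $b(\pi)\notin S$. There is a path of open arcs from $a(\pi)$ to $b(\pi)$, so $b(\pi)\in S$ implies $a(\pi)\in S$. It therefore suffices to add $\omega(\pi)$ at $a(\pi)$ and subtract it at $b(\pi)$.
\end{proof}

A \emph{flow} is any vector $x\in\mathbb R^E$; negative entries are allowed. The vector $\partial x$ gives the outflow minus the inflow at each vertex, and we say that $x$ \emph{routes} $\partial x$. For $y\in\mathbb R^V$ and $e=(u,v)$, put $\sigma_e(y)=y_u-y_v$. We call $y$ a \emph{fractional cut} if $y_s=1$, $y_t=0$, $\sigma_e(y)\ge0$ on open arcs and $\sigma_e(y)=0$ on tied arcs. For every flow $x$ and fractional cut $y$,
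\begin{equation}\label{eq:pair}
y\cdot\partial x=\sum_{e\text{ open}}x_e\sigma_e(y)-x_{e_0}.
\end{equation}
In particular $\partial x(S)=\sum_{e\in\out(S)}x_e-x_{e_0}$ for a cut $S$, where $\out(S)$ is the set of arcs leaving $S$. All arcs of $\out(S)$ are open.

\subsection{Algorithmic tools}
We use dynamic trees \cite{ST} and two further results. Suppose that each edge of a graph has a fixed orientation, a \emph{length} $\ell_e>0$ and a \emph{gradient} $g_e$. A walk $C$ may use edges in either direction. Its length $\ell(C)$ is the sum of the lengths traversed. Its gradient $g(C)$ counts $g_e$ for each forward traversal and $-g_e$ for each backward one. An \emph{update} changes the length and gradient of one edge.

\begin{theorem}[\cite{CKL24}]\label{thm:ds}
Fix a constant $b$. Let $G$ be a connected simple graph with at most $N$ edges and maximum degree $3$. Suppose that its lengths and gradients always have $O(\log N)$ bits and satisfy $N^{-b}\le\ell_e\le N^b$ and $|g_e|\le N^b$. There is a value $\gamma=N^{o(1)}$ such that, for any given $\eps\in[1/N,1]$, a deterministic data structure processes $Q\le N^2$ updates in total time $(N+Q)\gamma$, with the following guarantees.

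It maintains a forest $F$ explicitly, by inserting and deleting edges and isolated vertices. Each vertex of $F$ is a copy of a fixed vertex of $G$. Each edge of $F$ is either a copy of an edge of $G$, with the same length, or joins two copies of one vertex and has length $0$. Initially and after each update:
\begin{enumerate}
\item[(a)] every vertex and every edge of $G$ has at most $\gamma$ copies;
\item[(b)] any two vertices $u,v$ have copies joined in $F$ by a path of length at most $\gamma\operatorname{dist}_G(u,v)$;
\item[(c)] the structure either certifies that $g(C)\ge-\eps\ell(C)$ for every cycle $C$, or supplies a closed walk $C$ with $g(C)\le-(\eps/\gamma)\ell(C)<0$, given by at most $\gamma$ paths of $F$ and edges of $G$.
\end{enumerate}
\end{theorem}

This statement combines two structures from \cite{CKL24}. Part (c) is the fully dynamic min-ratio cycle structure of Section 3 of that paper, with the forest in which it represents its cycles; see also \cite[Section 5]{KMPS}. Part (b) is given by the sparse neighbourhood cover forests of Section 6 of \cite{CKL24}, one for each of the $O(\log N)$ distance scales. We take $F$ to be the disjoint union of all these forests, and perform an update as a deletion followed by an insertion. We may assume that $\gamma$ is an integer with $\gamma\ge\log N$.

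\begin{theorem}[\cite{Det}]\label{thm:mcf}
Given a feasible minimum cost flow instance with $k$ arcs, and with integer demands, capacities and costs of absolute value at most $K$, an integral optimum can be found deterministically in $k^{1+o(1)}\log^{O(1)}(K+2)$ time.
\end{theorem}

On polynomially-bounded data, both algorithms work with numbers of polylogarithmic bit length.

\section{Finding a rank-maximal stable matching using one flow per rank}\label{sec:old}

The earlier method rests on the following standard duality statement, which our analysis also uses.

\begin{lemma}\label{lem:dual}
Let $c$ be a cost vector on a network, and let $c^*$ be the minimum cost of a cut.
\begin{enumerate}
\item[(i)] If $y$ is a fractional cut, then $\{v:y_v>\theta\}$ is a cut for each $\theta\in[0,1)$, and $0\le c\cdot y-c^*\le\|c\|_1$.
\item[(ii)] There is a flow $f$ that routes $c$, is non-negative on open arcs, and has $f_{e_0}=-c^*$.
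\end{enumerate}
\end{lemma}
\begin{proof}
The sets in (i) are cuts by definition. Every vertex lies on a walk from $s$ to $t$ along which $y$ does not increase, so $y\in[0,1]^V$. Thus $y$ is the average over $\theta$ of the indicator vectors of these cuts, and (i) follows.

Now minimise $c\cdot y$ subject to $\sigma_e(y)\ge0$ on open arcs, $\sigma_e(y)=0$ on tied arcs and $\sigma_{e_0}(y)=-1$. Adding a constant to $y$ changes nothing, so the optimum is $c^*$ by (i). The dual program maximises $-f_{e_0}$ over flows $f$ that route $c$ and are non-negative on open arcs. This proves (ii).
\end{proof}

By \eqref{eq:pair}, the flow in (ii) satisfies $c(S)-c^*=\sum_{e\in\out(S)}f_e$ for every cut $S$. If we tie each open arc with $f_e>0$, the remaining cuts are therefore exactly the cheapest ones. One maximum flow computation gives $f$. Repeating the step for $-p_1,\dots,-p_L$ yields a rank-maximal stable matching in $Lm^{1+o(1)}$ time. The inefficiency is that a step may examine the whole network and tie very few arcs.

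\section{Finding a rank-maximal stable matching using a single evolving flow}\label{sec:new}

\subsection{Strategy}
Fix a positive integer $a$. We are given a network and a bound $N$, and then receive cost vectors $c_1,c_2,\dots$ such that
\begin{equation}\label{eq:size}
\|c_k\|_1\le N^a\qquad\text{and}\qquad |E|+\sum_k\bigl(1+|\supp c_k|\bigr)\le N.
\end{equation}
Let $\cL_0$ be the set of cuts of the given network. Let $c_k^*$ be the minimum of $c_k$ over $\cL_{k-1}$, and let $\cL_k$ be the set of minimisers.

We keep one flow $x$, initially zero, and process $c_k$ in \emph{round} $k$. During the round a parameter $\lambda$ grows from $0$ to a polynomial bound $\Lambda$, and we maintain
\begin{equation}\label{eq:demand}
\partial x=\Lambda(c_1+\dots+c_{k-1})+\lambda c_k.
\end{equation}
All the cost vectors receive the same final weight $\Lambda$. Their priorities are enforced by tying arcs. The algorithm interleaves three activities.
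\begin{enumerate}
\item It sends flow around closed walks, to decrease a potential that favours large flows on open arcs.
\item When no good walk remains, it increases $\lambda$, sending the extra demand along paths of $F$.
\item It ties any open arc whose flow has become large.
\end{enumerate}
The potential has range $O(N\log N)$ and is never reset. We shall show that the work in a round can be charged to the decrease in potential and to $|\supp c_k|$.

\subsection{Lengths, stored flows and plans}
First replace each vertex by a path of tied arcs, with one vertex for each incident arc. Take $s$ and $t$ to be the ends of the return arc, and place the cost of an old vertex on any one of its replacements. The cuts and their costs are unchanged, and the graph is now simple with maximum degree $3$. After increasing $N$ by a constant factor, we may assume that \eqref{eq:size} still holds, that $|V|\le N$, and that $N$ is a sufficiently large power of two. Put
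\[
\Lambda=4N^3,\qquad \lambda_0=\frac1{4N^a},\qquad \delta=\frac1{N^{a+1}\Lambda}.
\]
Each round is divided into $J=O(\log N)$ \emph{phases}, in which $\lambda$ ranges over $[0,\lambda_0]$, $[\lambda_0,2\lambda_0]$, $[2\lambda_0,4\lambda_0]$, and so on up to $\Lambda$. All lengths will be multiples of $\delta$ in $[\delta,4N^4]$. Let $\gamma$ be the value from Theorem \ref{thm:ds} for this range, and put
\begin{gather*}
h=\Bigl\lceil\sqrt{\log N/\log\gamma}\,\Bigr\rceil,\qquad \kappa=\lceil N^{1/h}\rceil,\qquad \beta=(1+\gamma)^{h+1},\\
\eps=\frac1{500J\beta\gamma},\qquad \xi=\frac{\eps}{2\gamma},\qquad \eta=\frac{\xi}{4(h+4)\gamma}.
\end{gather*}
Each of $h,\kappa,\beta,1/\eps,1/\xi,1/\eta$ is $N^{o(1)}$.

\paragraph{Lengths.} For $x>-1$ define the convex decreasing function
\[
\phi(x)=\frac1{1+x}+\ln\frac{2N^2}{1+x}.
\]
The length $\ell_e$ of an open arc is $|\phi'(x_e)|$ rounded up to a multiple of $\delta$. It is computed at the start and recomputed only when $e$ is \emph{refreshed}, as described below. The gradient of an open arc is $g_e=-\ell_e$. A tied arc has length $\delta$ and gradient $0$. The return arc has length $\delta$ and gradient $1$. We run the structure of Theorem \ref{thm:ds} on these values and mirror $F$ in dynamic trees.

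\paragraph{Stored flows.} To \emph{push} an amount $\mu\ge0$ along a walk $C$ is to add $\mu$ for each forward traversal of an arc and subtract $\mu$ for each backward one. The \emph{movement} of this push is $\mu\ell(C)$. The stored flow of an arc is a sum of at most $\gamma+1$ parts: one explicit part, and one for each copy in $F$.

Each part of an open arc $e$ has a \emph{counter}, which grows by $\mu\ell_e$ whenever $\mu$ is pushed through that part in either direction. When a copy is deleted, its flow and its counter are added to those of the explicit part. An open arc is \emph{due} if one of its counters is at least $\eta$.

With dynamic trees, a push along a path of $F$ takes $O(\log N)$ amortised time. To detect due arcs, give each copy of an open arc an allowance of $\eta/\ell_e$, subtract $\mu$ along the path, and extract exhausted copies by path-minimum queries. An extracted copy is ignored until its arc is refreshed.

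\paragraph{Plans.} Write $c=c_k$ and $c^*=c_k^*$ for the current round. We cannot afford to visit all of $\supp c$ whenever $\lambda$ increases, so the extra demand is routed implicitly.

\begin{definition}
A \emph{piece} is an oriented path $P$ in $F$ of positive length, together with a positive integer \emph{rate} $q_P$. It represents a flow of $q_P$ units along the image of $P$ in $G$, and its \emph{weight} is $q_P\ell(P)$. A \emph{plan} consists of \emph{layers} $0,\dots,h$, each of which is a set of edge-disjoint pieces. The flow and the weight of a layer, or of a plan, are the sums of those of its pieces.
\end{definition}

Each piece records the value $\lambda_P$ of $\lambda$ at which it was created or last flushed. To \emph{flush} $P$ is to push $(\lambda-\lambda_P)q_P$ along it and then set $\lambda_P=\lambda$. We define $x$ to be the stored flow plus all these pending amounts, so flushing does not change $x$. The \emph{deadline} of $P$ is $\lambda_P+\mu$, where $\mu$ is the largest integer power of two with $\mu q_P\ell(P)\le\eta$. Deadlines are kept in a priority queue.

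Just before an edge of $F$ is deleted, each piece containing it is flushed and replaced by its two remaining subpaths, with the same rate. Subpaths of length zero are dropped. There is at most one such piece per layer. We find it by storing piece identifiers along paths, in one dynamic tree structure per layer. A piece is also flushed before it is discarded. A change to the length of an arc is treated as deleting all its copies and reinserting those that survive. Hence the length of a piece never changes, and deletions never increase the weight of a layer.

After a deletion the plan may no longer route $c$. The next lemma is used to repair it. For a vector $r$ whose entries sum to zero, let
\[
\tau(r)=\min\Bigl\{\sum_e\ell_e|f_e| : \partial f=r\Bigr\},
\]
where the current lengths are used. This function satisfies the triangle inequality.

\begin{lemma}\label{lem:static}
Let $r$ be a cost vector with $\|r\|_1=N^{O(1)}$. In $(1+|\supp r|)N^{o(1)}$ time we can find edge-disjoint pieces that route $r$ and have total weight at most $\gamma\tau(r)$.
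\end{lemma}
\begin{proof}
The vertices of $\supp r$ have at most $\gamma|\supp r|$ copies. In each tree of $F$, consider the smallest subtree containing its share of these copies. Call the copies and the branching vertices of these subtrees \emph{key} vertices. They divide the subtrees into $O(\gamma|\supp r|)$ edge-disjoint paths.

These paths can be found with $O(\gamma|\supp r|)$ dynamic tree operations. Root each tree at one of the copies and mark the root. For every other copy in turn, record its nearest marked ancestor as a key vertex and mark the path to it. Then clear the marks, and find the nearest key proper ancestor of each key vertex.

Form an undirected multigraph $H$ with one edge for each path. The edge joins the images in $G$ of the ends of the path and has the same length. By Theorem \ref{thm:ds}(b), distances in $H$ between vertices of $\supp r$ are at most $\gamma$ times those in $G$. A flow attaining $\tau(r)$ decomposes into paths between such vertices, so $r$ can be routed in $H$ at cost at most $\gamma\tau(r)$. Apply Theorem \ref{thm:mcf} to $H$, with costs scaled by $1/\delta$ and capacity $\|r\|_1$ in each direction. The net flows give the rates. A path of length zero has both ends mapped to one vertex and can be omitted.
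\end{proof}

Let $r_i$ be $c$ minus the demand routed by layers $0,\dots,i-1$. We keep the non-zero entries of each $r_i$ in a search tree. Let $\nu_i$ count the edges of $F$ deleted since the last rebuild of any layer with index at most $i$.

A \emph{rebuild} works as follows. If it is the first rebuild of the phase, take $i=0$. Otherwise take the least $i$ with $\nu_i\ge\kappa^{h-i}$; we only rebuild in this case when $\nu_h\ge1$, so $i$ exists. Discard layers $i,\dots,h$, and fill layer $i$ by applying Lemma \ref{lem:static} to $r_i$. Afterwards the plan routes $c$.

\begin{lemma}\label{lem:plan}
The weight of the plan is at most $\beta T$, where $T$ is the largest value of $\tau(c)$ at a rebuild so far in the current phase. Maintaining the plan, apart from flushes at deadlines, takes $(1+|\supp c|)N^{o(1)}$ time per phase and $N^{o(1)}$ amortised time per deleted edge of $F$.
\end{lemma}
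\begin{proof}
We show by induction over the rebuilds that layer $i$ has weight at most $\gamma(1+\gamma)^iT$. When layer $i$ is rebuilt,
\[
\tau(r_i)\le T+\sum_{j<i}\gamma(1+\gamma)^jT=(1+\gamma)^iT.
\]
In particular $\|r_i\|_1\le2\tau(r_i)/\delta=N^{O(1)}$, so Lemma \ref{lem:static} applies and gives the claim. Weights do not grow between rebuilds. Summing over the layers gives the bound $\beta T$.

Consider a rebuild of a layer $i\ge1$. Immediately after the last rebuild of a layer with smaller index, $r_i$ was zero. Each deletion since then has changed $r_i$ only at the images of the two ends of the deleted edge. By the choice of $i$,
\[
|\supp r_i|\le2\nu_{i-1}<2\kappa^{h-i+1}\le2\kappa\nu_i.
\]
For a rebuild of layer $0$ that is not the first of its phase, $|\supp r_0|\le N\le\kappa^h\le\nu_0$. In both cases we charge the rebuild to the $\nu_i$ deletions counted. A deletion is charged at most once for each $i$. The cost of discarding a piece is charged to its creation, and a deletion itself creates at most $2(h+1)$ pieces.
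\end{proof}

\subsection{The algorithm}
A round begins with $\lambda=0$ and an empty plan. It repeatedly performs the first applicable step in the following list.
\begin{enumerate}
\item \emph{Refresh.} If an open arc $e$ is due, treat its copies as deleted, so that its explicit part equals $x_e$, and reset its counter. If $x_e\ge N^2$, tie $e$. Set the length and gradient of $e$ as prescribed above, and pass this update to the structure of Theorem \ref{thm:ds}.
\item \emph{Cycle.} If the structure currently supplies a closed walk $C$, push $\mu$ along $C$, where $\mu$ is the largest integer power of two with $\mu\ell(C)\le\eta$.
\item \emph{Finish.} If $\lambda=\Lambda$, end the round.
\item \emph{Rebuild.} If this phase has had no rebuild, or if $\nu_h\ge1$, perform a rebuild.
\item \emph{Advance.} Increase $\lambda$ until it reaches a deadline or the end of the phase. Flush the pieces whose deadline has been reached. If the phase has ended, discard all pieces.
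\end{enumerate}
Only Steps 2 and 5 change $x$, and we regard them as changing it continuously along a line segment. During an advance the plan routes $c$, so \eqref{eq:demand} always holds. We call the state \emph{centred} if neither Step 1 nor Step 2 applies. Steps 3, 4 and 5 always begin in a centred state.

We first check that the lengths stay accurate.

\begin{lemma}\label{lem:acc}
At all times, every open arc satisfies
\[
0<1+x_e\le2N^2,\qquad \bigl||\phi'(x_e)|-\ell_e\bigr|\le\xi\ell_e,\qquad \ell_e\ge\frac1{4N^2}.
\]
In particular $\phi(x_e)\ge1/(1+x_e)>0$.
\end{lemma}
\begin{proof}
Let $\psi(x)=1/|\phi'(x)|=(1+x)^2/(2+x)$. For $x>-1$ we have $0<\psi'(x)<1$ and $\psi(x)<1+x$. Let $\bar x$ be the flow on $e$ when its length was last set. By induction $\bar x>-1$, and $\bar x<N^2$ because $e$ was left open. Hence $|\ell_e\psi(\bar x)-1|\le\delta(1+N^2)\le\xi/4$.

No arc is due when Step 2 or Step 5 begins. The counters of $e$ then sum to at most $(\gamma+1)\eta$. At most $(h+1)\gamma$ pieces use copies of $e$, and the pending movement of each never exceeds $\eta$. A cycle step adds at most $\eta$. So throughout either step,
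\[
\ell_e|x_e-\bar x|\le\bigl((h+2)\gamma+2\bigr)\eta\le\xi/4.
\]
It follows that $|x_e-\bar x|\le\xi\psi(\bar x)/2<(1+\bar x)/2$, which gives the first claim. It also follows that $|\ell_e\psi(x_e)-1|\le\xi/2$, which gives the second. Finally $\ell_e\ge|\phi'(x_e)|/2\ge1/(4N^2)$.
\end{proof}

\subsection{Analysis of the potential}
Let $\cC$ be the set of cuts of the current network. It shrinks as arcs are tied. Call an initial part of the execution \emph{sound} if
\begin{equation}\label{eq:sound}
\cL_k\subseteq\cC\subseteq\cL_{k-1}\quad\text{throughout each round }k,
\end{equation}
all lengths have been at most $4N^4$, and there have been at most $N^2$ updates. The last two conditions ensure that Theorem \ref{thm:ds} applies. Lemmas \ref{lem:centre} to \ref{lem:time} concern a sound initial part. Theorem \ref{thm:core} then shows by induction that the whole execution is sound.

In round $k$ define
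\[
z=x_{e_0}+\Lambda(c_1^*+\dots+c_{k-1}^*)+\lambda c^*,\qquad \Phi=z+\sum_{e\text{ open}}\phi(x_e).
\]
These quantities are used only in the analysis. Neither changes when one round ends and the next begins. By \eqref{eq:sound}, every $S\in\cC$ has $c_j(S)=c_j^*$ for $j<k$, and the minimum of $c$ over $\cC$ is $c^*$. Equations \eqref{eq:pair} and \eqref{eq:demand} therefore give
\begin{equation}\label{eq:cut}
\sum_{e\in\out(S)}x_e=z+\lambda\bigl(c(S)-c^*\bigr)\qquad(S\in\cC).
\end{equation}
Taking $S\in\cL_k$ and using Lemma \ref{lem:acc}, we obtain
\begin{equation}\label{eq:lower}
-N\le z\le\Phi.
\end{equation}

In a centred state, the lengths are close to the differences of a fractional cut. The suboptimality of that fractional cut bounds the cost of routing $c$.

\begin{lemma}\label{lem:centre}
In a centred state there is a fractional cut $y$ with $|\sigma_e(y)-\ell_e|\le2\eps\ell_e$ on every open arc. Its \emph{gap} $\Gamma=c\cdot y-c^*$ satisfies $0\le\Gamma\le N^a$ and $\tau(c)\le2\Gamma+1/\Lambda$.
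\end{lemma}
\begin{proof}
Give each arc the cost $g_e+\eps\ell_e$ forwards and $-g_e+\eps\ell_e$ backwards. By Theorem \ref{thm:ds}(c) there is no negative cycle. Shortest path distances $\tilde y$ from any vertex therefore satisfy $|g_e+\sigma_e(\tilde y)|\le\eps\ell_e$ for all $e$.

Choose $S\in\cC$, with indicator vector $1_S$. The vector $\tilde y-1_S$ varies by at most $\eps\delta$ across each tied arc and across the return arc. Make it constant on each connected component formed by these arcs, changing no entry by more than $N\eps\delta$. Add $1_S$ back, and shift the result so that its value at $t$ is $0$. The resulting vector $y$ has $y_s=1$, and $\sigma_e(y)=0$ on tied arcs. On an open arc, Lemma \ref{lem:acc} gives
\[
|\sigma_e(y)-\ell_e|\le\eps\ell_e+2N\eps\delta\le2\eps\ell_e.
\]
So $y$ is a fractional cut, and $0\le\Gamma\le N^a$ by Lemma \ref{lem:dual}(i).

Let $f$ be the flow from Lemma \ref{lem:dual}(ii) for the current network. By \eqref{eq:pair},
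\[
\Gamma=\sum_{e\text{ open}}f_e\sigma_e(y)\ge\frac12\sum_{e\text{ open}}f_e\ell_e.
\]
Decompose $f$ into paths and cycles that agree with its signs, and remove the cycles. The remaining flow routes $c$, and its absolute value on each arc $e$ is at most $\min\{|f_e|,N^a\}$. Hence $\tau(c)\le2\Gamma+N\delta N^a=2\Gamma+1/\Lambda$.
\end{proof}

Let $x^0$, $z^0$ and $\Phi^0$ be the values at the start of the round. Let $X$ be the total movement of the cycle steps so far in the round. Let $Y$ be the sum, over the advances so far in the round, of the increase in $\lambda$ times the weight of the plan. An advance may increase the potential slightly, so we measure progress by
\[
D=\Phi^0-\Phi+3\eps Y.
\]

\begin{lemma}\label{lem:mono}
During a round $D$ never decreases, and $D\ge\xi X$.
\end{lemma}
\begin{proof}
Tying an arc removes a positive term from $\Phi$. By Lemma \ref{lem:acc}, the partial derivative of $\Phi$ with respect to $x_e$ is always within $\xi\ell_e$ of $g_e$. A cycle step therefore changes $\Phi$ by at most
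\[
\mu\bigl(g(C)+\xi\ell(C)\bigr)\le-\xi\mu\ell(C).
\]
Now consider an advance. Let $q$ be the flow of the plan, and let $y$ be given by Lemma \ref{lem:centre} at the start of the advance. Since $\partial q=c$, equation \eqref{eq:pair} gives
\[
\frac{d\Phi}{d\lambda}=q_{e_0}+c^*+\sum_{e\text{ open}}\phi'(x_e)q_e
=-\Gamma+\sum_{e\text{ open}}\bigl(\sigma_e(y)+\phi'(x_e)\bigr)q_e
\le3\eps\sum_e\ell_e|q_e|.
\]
The last sum is at most the weight of the plan, which is $dY/d\lambda$. No other operation changes $\Phi$, $X$ or $Y$.
\end{proof}

The next lemma shows that the gap can be large only if the round has already made progress. Its bound has no term proportional to the size of the network.

\begin{lemma}\label{lem:gap}
In a centred state, the gap in Lemma \ref{lem:centre} satisfies $\lambda\Gamma\le17\gamma D+8\eps Y$.
\end{lemma}
\begin{proof}
The flow $x-x^0$ routes $\lambda c$, and $z-z^0=x_{e_0}-x^0_{e_0}+\lambda c^*$. By \eqref{eq:pair},
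\[
\lambda\Gamma=z^0-z+\sum_{e\text{ open}}(x_e-x_e^0)\sigma_e(y).
\]
By Lemmas \ref{lem:acc} and \ref{lem:centre}, each open arc has $\sigma_e(y)=\theta_e|\phi'(x_e)|$ with $|\theta_e-1|\le4\eps$. Put $\Delta_e=\phi(x_e^0)-\phi(x_e)$. Convexity gives $|\phi'(x_e)|(x_e-x_e^0)\le\Delta_e$. As $\theta_e>0$,
\[
(x_e-x_e^0)\sigma_e(y)\le\theta_e\Delta_e\le\Delta_e+4\eps|\Delta_e|.
\]
Arcs tied during the round contributed positive terms to $\Phi^0$, so $z^0-z+\sum_{e\text{ open}}\Delta_e\le\Phi^0-\Phi\le D$. Also $|\phi'(x_e)|\le2\ell_e$ at all times, so $\sum_{e\text{ open}}|\Delta_e|\le2(X+Y)$. Thus $\lambda\Gamma\le D+8\eps X+8\eps Y$. Finally $8\eps X\le8\eps D/\xi=16\gamma D$ by Lemma \ref{lem:mono}.
\end{proof}

We can now bound the movement caused by advances.

\begin{lemma}\label{lem:round}
At every moment of a round,
\[
Y\le68J\beta\gamma D+2J\beta\qquad\text{and}\qquad\Phi\le\Phi^0-D/2+1.
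\]
\end{lemma}
\begin{proof}
Fix a moment, and let $D$ and $Y$ denote their values at that moment. All their earlier values in the round are no larger. A rebuild in a phase $[\mu,2\mu]$ begins in a centred state with $\lambda\ge\mu$. By Lemmas \ref{lem:centre} and \ref{lem:gap}, at that rebuild
\[
\mu\tau(c)\le2\lambda\Gamma+1\le34\gamma D+16\eps Y+1.
\]
At a rebuild in the first phase, $\lambda_0\tau(c)\le\lambda_0(2N^a+1)\le1$. By Lemma \ref{lem:plan}, each phase has therefore contributed at most $\beta(34\gamma D+16\eps Y+1)$ to $Y$. Hence
\[
Y\le J\beta(34\gamma D+16\eps Y+1).
\]
Since $16\eps J\beta\le1/2$, the first claim follows. By the choice of $\eps$, it implies $3\eps Y\le(204D+6)/500\le D/2+1$. The second claim now follows from $\Phi=\Phi^0-D+3\eps Y$.
\end{proof}

Summing over the rounds gives the running time.

\begin{lemma}\label{lem:time}
A sound initial part of the execution satisfies $\Phi<N^2-N$ throughout. It makes $N^{1+o(1)}$ updates and takes $N^{1+o(1)}$ time, using numbers with polylogarithmically many bits.
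\end{lemma}
\begin{proof}
Initially $\Phi\le N(1+\ln(2N^2))$, and there are at most $N$ rounds. By Lemma \ref{lem:round}, $\Phi$ never exceeds its initial value by more than $N$, which proves the first claim. Together with \eqref{eq:lower}, the same lemma shows that the final values of $D$ in the rounds, including any unfinished round, sum to $O(N\log N)$. By Lemmas \ref{lem:mono} and \ref{lem:round}, the final values of $X+Y$ then sum to some $Z=N^{1+o(1)}$.

The total movement of all pushes, including flushes, is at most $Z$. A cycle step or a flush at a deadline has movement greater than $\eta/2$, so there are at most $2Z/\eta$ of these. Every advance ends with such a flush or ends one of the at most $NJ$ phases. Every refresh resets counters whose sum is at least $\eta$, so there are $Q\le Z/\eta$ refreshes. By Theorem \ref{thm:ds}, they cause $O((N+Q)\gamma)$ changes to $F$, counting the copies that we treat as deleted. Each of these events takes $N^{o(1)}$ amortised time. By Lemma \ref{lem:plan} and \eqref{eq:size}, maintaining the plans also takes $N^{1+o(1)}$ time in total.

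Rates are polynomially-bounded integers, by Lemma \ref{lem:plan} and because every piece has length at least $\delta$. Cycle step sizes and deadline intervals are powers of two between $N^{-O(1)}$ and $N^{O(1)}$. So $\lambda$ and all flow values are multiples of one fixed power of two of size $N^{-O(1)}$, and flow values are at most $Z/\delta$ in absolute value. They are stored exactly in $O(\log N)$ bits, as are the lengths, counters and (rational) allowances. The quoted subroutines receive polynomially-bounded data.
\end{proof}

It remains to prove that the algorithm ties the correct arcs.

\begin{theorem}\label{thm:core}
Fix a positive integer $a$. Suppose that a network and a bound $N$ are given, and that cost vectors satisfying \eqref{eq:size} arrive one at a time. A deterministic algorithm processes them in $N^{1+o(1)}$ total time, using numbers with polylogarithmically many bits. After receiving $c_k$, and before receiving $c_{k+1}$, it reports $c_k^*$ and ties arcs so that
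\begin{enumerate}
\item[(i)] the cuts of the current network are exactly the members of $\cL_k$, and
\item[(ii)] every open arc leaves some member of $\cL_k$.
\end{enumerate}
\end{theorem}
\begin{proof}
The execution is sound at the start. Soundness could be lost only at a refresh or on passing to a new round. We consider such an event at the end of a sound initial part.

Suppose that $e$ is refreshed in round $k$. If $e$ leaves some $S\in\cL_k$, then \eqref{eq:cut}, \eqref{eq:lower} and Lemmas \ref{lem:acc} and \ref{lem:time} give
\[
x_e\le z+N\le\Phi+N<N^2.
\]
So such an arc is not tied, and \eqref{eq:sound} is preserved. If $e$ stays open, then $1/(1+x_e)\le\phi(x_e)\le\Phi-z<N^2$, so its new length is at most $4N^4$. By Lemma \ref{lem:time}, the number of updates stays below $N^2$.

Suppose next that round $k$ finishes. For every $S\in\cC$, equations \eqref{eq:cut} and \eqref{eq:lower} and Lemma \ref{lem:acc} give
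\[
\Lambda\bigl(c(S)-c^*\bigr)\le2N^3+N<\Lambda.
\]
Costs are integers, so $c(S)=c^*$. Thus $\cC=\cL_k$. This proves (i), and it gives \eqref{eq:sound} at the start of the next round. The whole execution is therefore sound. By Lemma \ref{lem:time}, every round finishes and the total time is as claimed.

A round finishes in a centred state. The fractional cut $y$ of Lemma \ref{lem:centre} has $\sigma_e(y)>0$ on every open arc. Each open arc therefore leaves one of the cuts in Lemma \ref{lem:dual}(i), which proves (ii). Finally, at the end of the round,
\[
\Lambda c^*=(x^0_{e_0}-x_{e_0})+(z-z^0)\qquad\text{and}\qquad|z-z^0|\le N^2<\Lambda/2.
\]
We obtain $c^*$ by rounding $(x^0_{e_0}-x_{e_0})/\Lambda$ to the nearest integer.
\end{proof}

\subsection{Rank-maximal stable matchings}
We now apply Theorem \ref{thm:core} to the rotation network.

\begin{theorem}\label{thm:rm}
Given an instance of {\sc smi} with $m$ acceptable pairs, a rank-maximal stable matching can be found deterministically in $m^{1+o(1)}$ time, using numbers with polylogarithmically many bits. Within the same time we obtain a network of size $O(m)$ whose cuts correspond bijectively to the rank-maximal stable matchings.
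\end{theorem}
\begin{proof}
Build the rotation network, and convert $-p_1,\dots,-p_L$ into cost vectors by Proposition \ref{prop:reduce}. By \eqref{eq:sparse}, condition \eqref{eq:size} holds with $a=1$ and $N=O(m)$. Theorem \ref{thm:core} yields a network whose cuts are the members of $\cL_L$, and these correspond to the rank-maximal stable matchings.

Let $S$ be the set of vertices that can reach $s$ using open arcs forwards and tied arcs in either direction. It is contained in every cut, so it omits $t$ and is itself a cut. Both $S$ and $M_S$ can be found in $O(m)$ time.
\end{proof}

\section{Generous stable matchings}\label{sec:gen}
Theorem \ref{thm:core} makes no assumption about the signs or the order of the cost vectors. The generous case therefore needs neither a new analysis nor a truncation of the preference lists.

\begin{theorem}\label{thm:gen}
Given an instance of {\sc smi} with $m$ acceptable pairs, a generous stable matching can be found deterministically in $m^{1+o(1)}$ time, using numbers with polylogarithmically many bits. Within the same time we obtain a network of size $O(m)$ whose cuts correspond bijectively to the generous stable matchings.
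\end{theorem}
\begin{proof}
Follow the proof of Theorem \ref{thm:rm} with the criteria $p_L,\dots,p_1$. Their supports and norms are the same as before.
\end{proof}

\section{Criteria chosen online}\label{sec:online}
The administrator of a matching scheme may wish to see how many first choices are attainable before deciding what to optimise next. The same algorithm supports this.

\begin{theorem}\label{thm:online}
Fix a positive integer $a$. Suppose that an instance of {\sc smi} with $m$ acceptable pairs and a bound $N$ are given. Let criteria $\omega_1,\omega_2,\dots$ arrive one at a time, each possibly depending on earlier answers, such that
\[
\max_\pi|\omega_k(\pi)|\le N^a\qquad\text{and}\qquad m+\sum_k\bigl(1+|\supp\omega_k|\bigr)\le N.
\]
In $N^{1+o(1)}$ total time, a deterministic algorithm reports the minimum of each $\omega_k$ over $\cM_{k-1}$ before receiving $\omega_{k+1}$, and returns a member of the last set $\cM_k$ at the end. After each criterion $\omega_k$, it can decide in $O(\log N)$ time per query whether a given pair lies in some member of $\cM_k$, and whether it lies in every member.
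\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:reduce} and Theorem \ref{thm:core}, with exponent $a+1$ and with $N$ increased by a constant factor. This gives the optimal values. The final matching is extracted as in Theorem \ref{thm:rm}.

For the queries, keep the connected components of the tied arcs in a union-find structure. Suppose that the original rotation network has a path of open arcs from $v$ to $v'$. We claim that some $S\in\cL_k$ contains $v$ but not $v'$ if and only if $v$ and $v'$ are in different components. No cut separates two vertices of one component. If they are in different components, some arc of the path is still open, and it leaves some $S\in\cL_k$ by Theorem \ref{thm:core}(ii). No arc of the path enters $S$, so $v\in S$ and $v'\notin S$. This proves the claim.

Pairs that lie in no stable matching are identified during preprocessing. By the claim, any other pair $\pi$ lies in some member of $\cM_k$ exactly when $a(\pi)$ and $b(\pi)$ are in different components. It lies in every member exactly when $a(\pi)$ is in the component of $s$ and $b(\pi)$ is in the component of $t$.
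\end{proof}

For example, the ranks may be treated in any order, with each count either maximised or minimised, and with men and women counted together or separately. The sum of all ranks may also be inserted as a criterion at any one position. In each case $N=O(m)$.

\section{Conclusions and future work}\label{sec:end}
We have shown that rank-maximal and generous stable matchings in {\sc smi} can be found in deterministic $m^{1+o(1)}$ time without exponential weights. The number of ranks no longer appears in the bound, and the exponent matches that for finding an arbitrary stable matching.

The improvement is asymptotic. The subpolynomial factors in Theorem \ref{thm:ds} are large, and we have not implemented the algorithm. When all lists are very short, one flow computation per rank remains preferable. Two questions are left open here. The first is whether $m\log^{O(1)}m$ time is possible for lists of any length, as it now is in expectation for a single flow computation \cite{Wice}. The second is whether a simple combinatorial algorithm can approach the bound proved in this paper.

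\begin{thebibliography}{99}
\bibitem{Det} J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In \emph{Proc.\ FOCS}, 2023. arXiv:2309.16629.
\bibitem{BLS} J. van den Brand, Y. P. Liu and A. Sidford. Dynamic maxflow via dynamic interior point methods. In \emph{Proc.\ STOC}, 2023. arXiv:2212.06315.
\bibitem{CKL24} L. Chen, R. Kyng, Y. P. Liu, S. Meierhans and M. Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, $s$-$t$ shortest path, and minimum-cost flow. In \emph{Proc.\ STOC}, 2024. Section numbers refer to arXiv:2311.18295.
\bibitem{CKL22} L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In \emph{Proc.\ FOCS}, 2022. arXiv:2203.00671.
\bibitem{CM} F. Cooper and D. Manlove. Two-sided profile-based optimality in the stable marriage problem. arXiv:1905.06626, 2019.
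\bibitem{DOSV} D. Dadush, J. B. Orlin, A. Sidford and L. A. V\'egh. From incremental transitive cover to strongly polynomial maximum flow. arXiv:2510.20368, 2025.
\bibitem{Fed92} T. Feder. A new fixed point approach for stable networks and stable marriages. \emph{Journal of Computer and System Sciences}, 45:233--284, 1992.
\bibitem{Fed94} T. Feder. Network flow and 2-satisfiability. \emph{Algorithmica}, 11:291--319, 1994.
\bibitem{FFK} T. Fleiner, A. Frank and T. Kir\'aly. A new approach to bipartite stable matching optimization. arXiv:2409.04885, 2024.
\bibitem{GS} D. Gale and L. S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69:9--15, 1962.
\bibitem{GI} D. Gusfield and R. W. Irving. \emph{The Stable Marriage Problem: Structure and Algorithms}. MIT Press, 1989.
\bibitem{ILG} R. W. Irving, P. Leather and D. Gusfield. An efficient algorithm for the ``optimal'' stable marriage. \emph{Journal of the ACM}, 34:532--543, 1987.
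\bibitem{KMP} R. Kyng, S. Meierhans and M. Probst Gutenberg. A dynamic shortest paths toolbox: low-congestion vertex sparsifiers and their applications. In \emph{Proc.\ STOC}, 2024. arXiv:2311.06402.
\bibitem{KMPS} R. Kyng, S. Meierhans, M. Probst Gutenberg and A. Sulser. A simpler and faster min-cost flow solver via min-ratio cycles from distance oracles. arXiv:2609.23852, 2026.
\bibitem{NH} C. Ng and D. S. Hirschberg. Lower bounds for the stable marriage problem and its variants. \emph{SIAM Journal on Computing}, 19:71--77, 1990.
\bibitem{Pic} J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. \emph{Management Science}, 22:1268--1272, 1976.
\bibitem{PQ} J.-C. Picard and M. Queyranne. On the structure of all minimum cuts in a network and applications. \emph{Mathematical Programming Study}, 13:8--16, 1980.
\bibitem{ST} D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. \emph{Journal of Computer and System Sciences}, 26:362--391, 1983.
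\bibitem{Wice} A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.
\end{thebibliography}

\end{document}
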